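# Competing with the Optimal Interview: Adaptive Utility Elicitation under Well-Conditioned Gaussian and Mixture Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian utility elicitation usually selects questions by their myopic value of information, because planning a whole interview is intractable. We show that the optimal interview can nevertheless be approximated. Consider any decision problem with $K$ strategies and independent Gaussian utilities of variance at most one. If some adaptive interview about $k$ outcomes has expected loss $\ell$, then a simple, efficient rule has expected loss $O(\ell\log(K/\epsilon)+\epsilon)$ after an expected $k\cdot\mathrm{polylog}(K/\epsilon)$ yes/no questions, however many outcomes there are. For a correlated Gaussian, the number of questions is multiplied by $\kappa$, the inverse of the smallest eigenvalue of the correlation matrix. For a mixture of $N$ such Gaussians with bounded means, the same loss bound is reached with $\tilde O(N\kappa k)$ questions if the covariances are all diagonal or all equal, and with $\tilde O(N\kappa^2k^3)$ questions in general. The myopic rule can need exponentially more questions than ours.

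## Introduction

A system that advises a person must learn something about her preferences, and it has only a short interview in which to do so. Chajewska, Koller, and Parr (2000) made this a problem of Bayesian inference. They place a Gaussian or a mixture of Gaussians over the user's utilities, ask standard gamble questions, and recommend the strategy that is best under the posterior. They would like to choose questions by their full value of information, which accounts for the rest of the interview. As this is intractable, they look one question ahead.

This leaves a basic question open. Suppose that a short interview leading to a good decision *exists*. Can we efficiently conduct one that is almost as short and almost as good? There are three obstacles. Several questions may be valuable together although each is nearly worthless alone. The best interview may branch in a complicated way. Finally, it need not identify the user's optimal strategy, since any strategy with small loss will do.

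In this paper we give a positive answer for well-conditioned Gaussians and their mixtures, with no assumption on the structure of the decision problem. For independent utilities the rule is: *ask about the outcome whose utility has the largest covariance with its probability under the user's optimal strategy.* These covariances can be estimated from the samples that Chajewska et al. already draw to decide when to stop.

For independent Gaussians, the rule matches every adaptive interview up to a factor $\mathrm{polylog}(K/\epsilon)$ in the number of questions, a factor $O(\log(K/\epsilon))$ in the loss, and an additive loss $O(\epsilon)$. When each question has a price $c$, it approximates the optimal total cost within $\mathrm{polylog}(K/c)$. Correlation costs a further factor $\kappa$. The central step is an inequality showing that, if any short interview would remove nearly all of the current loss, then one of these covariances is large. We extend the bound on the number of questions to mixtures, where the interview must also learn which kind of user it faces.

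The number of strategies can be exponential in the size of a decision tree, and our bounds are useful when $\log K$ is small compared with the number of outcomes. Some such restriction is necessary: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method has a ratio polylogarithmic in the size of the tree.

## Decision models

A decision problem has $m$ outcomes of unknown utility and $K\ge2$ strategies. Under a utility vector $u$, strategy $\pi$ has expected utility
$$\mathrm{EU}_\pi(u)=b_\pi+\langle p_\pi,u\rangle .$$
Here $p_\pi$ lists the probabilities of the $m$ outcomes, which sum to at most one, and $b_\pi$ accounts for outcomes of known utility. In a decision tree, several leaves may share an outcome.

We access the problem only through a solver, such as expectimax, that returns an optimal strategy for a given $u$ together with its probability vector $p^*(u)$. Ties are broken in a fixed order. Running times count solver calls, random draws, and operations on real numbers.

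## Utilities

### Utility elicitation

A standard gamble question reveals whether $U_i>s$, for an outcome $i$ and a split point $s$. We assume that answers are correct. An *interview* $T$ asks questions adaptively, possibly at random, and recommends a strategy $\pi_T$. Its *loss* is
$$\ell(T)=\mathbb E\big[\max_\pi \mathrm{EU}_\pi(U)-\mathrm{EU}_{\pi_T}(U)\big].$$
Its *cost* at price $c$ is $\ell(T)$ plus $c$ times its expected number of questions.

We give our competitors an advantage: they are told the *exact* utility of each outcome they ask about. Let $k(T)$ be the expected number of distinct outcomes that $T$ asks about. Let $\mathrm{OPT}(k)$ be the infimum of $\ell(T)$ over competitors that always ask about at most $k$ outcomes. Our own interviews use only yes/no questions.

### Uncertainty over utilities

Until the section on mixtures, the belief is $U\sim\mathcal N(\mu,\Sigma)$, with standard deviations $0<\sigma_i\le1$ and
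$$\Sigma\succeq\kappa^{-1}\operatorname{diag}(\Sigma).\tag{1}$$
Independent utilities have $\kappa=1$. We fix $\epsilon\in(0,\frac12]$ and write
$$\Lambda=\ln(K/\epsilon),\qquad \lambda=\ln(\Lambda/\epsilon).$$
Both exceed one. The letter $C$ denotes absolute constants, and $G$ a standard normal variable.

Write $U=\mu+\Sigma^{1/2}Z$, with $Z$ standard Gaussian. Learning $U_i$ means learning $\langle v_i,Z\rangle$ for the unit vector $v_i=\Sigma^{1/2}e_i/\sigma_i$. Strategy $\pi$ has value
$$X_\pi(Z)=\mathrm{EU}_\pi(\mu)+\langle a_\pi,Z\rangle,\qquad a_\pi=\Sigma^{1/2}p_\pi,\qquad |a_\pi|\le1 .$$
Let $f=\max_\pi X_\pi$, let $A=A(Z)$ be the vector $a_\pi$ of the optimal strategy, and put $H=\mathbb E[ZA^{\top}]$.

To differentiate, we use $f_\beta=\beta^{-1}\ln\sum_\pi e^{\beta X_\pi}$. Its gradient $A_\beta$ lies in the unit ball and tends to $A$ almost everywhere as $\beta\to\infty$. Its Hessian $M_\beta$ is positive semidefinite. Integration by parts gives $\mathbb EM_\beta=\mathbb E[ZA_\beta^\top]\to H$, so $H\succeq0$.

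## The algorithm

The *score* of outcome $i$ under the current belief is
$$s_i=\frac{\operatorname{Cov}\big(U_i,(\Sigma p^*(U))_i\big)}{\sigma_i^2}=v_i^\top Hv_i .$$
For independent utilities, $s_i=\operatorname{Cov}(U_i,p_i^*(U))$. A *step* of the algorithm is as follows.

- Choose an outcome $i$ with the highest score.
- Use a few questions to obtain a *measurement* $Y=U_i+\sigma_iG$, with $G$ independent of $U$ and of the past.
- Condition the belief on $Y$.

On stopping, the algorithm recommends a strategy that is optimal for the current mean. We treat the scores as exact for now.

### Utility elicitation questions

Conditioning on a yes/no answer destroys normality. We avoid this with the layered quantizer (Wilson 2000; Agustsson & Theis 2020; Hegazy & Li 2022).

**Proposition 1:** *A measurement can be obtained with fewer than three questions on average.*

**Proof:** Let $h$ be the length of a fresh standard Gaussian vector in $\mathbb R^3$. Divide the line into cells of width $2\sigma_ih$, with a uniformly random offset. Let $Y$ be the midpoint of the cell containing $U_i$. Given $U$ and $h$, the variable $(Y-U_i)/\sigma_i$ is uniform on $[-h,h]$. By Archimedes' theorem, this is also the law of one coordinate of the Gaussian vector given its length. Hence $(Y-U_i)/\sigma_i$ is standard normal and independent of $U$.

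To find the cell, ask about the ends of the cell containing $\mu_i$ and walk outward. The expected number of questions is at most $2+\mathbb E|U_i-\mu_i|\cdot\mathbb E[1/(2\sigma_ih)]=2+1/\pi$. ∎

The algorithm keeps $Y$ and discards the grid and the answers. Its belief therefore remains exactly Gaussian.

### Measuring progress

The loss from stopping now is $L=\mathbb Ef(Z)-f(0)$. We track instead
$$\Phi=\sum_i\operatorname{Cov}(U_i,p_i^*(U))=\mathbb E\langle A,Z\rangle=\operatorname{tr}H .$$

**Proposition 2:** *We have $L\le\Phi\le\sqrt{2\ln K}$ and $0\le s_i<1$. In expectation, measuring outcome $i$ lowers $\Phi$ by $s_i/2$, and learning $U_i$ exactly lowers it by $s_i$. Both operations preserve (1) on the utilities that remain unknown.*

**Proof:** We have $f(0)\ge f(Z)-\langle A,Z\rangle$, so $L\le\Phi$. Also $\Phi\le\mathbb E\max_\pi\langle a_\pi,Z\rangle\le\sqrt{2\ln K}$ and $s_i\le\mathbb E|G|<1$.

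By the law of total covariance, an observation $O$ lowers $\Phi$ in expectation by $\mathbb E\langle A,\mathbb E[Z\mid O]\rangle$. The conditional mean is $v_i(\langle v_i,Z\rangle+G)/2$ for a measurement, and $v_i\langle v_i,Z\rangle$ for an exact value.

Condition (1) says that $\Sigma^{-1}\preceq\kappa\operatorname{diag}(\Sigma)^{-1}$. No observation increases a variance. A measurement adds $e_ie_i^\top/\sigma_i^2$ on the left and, since it halves $\sigma_i^2$, adds at least $\kappa$ times as much on the right. An exact value replaces $\Sigma^{-1}$ by a principal submatrix. ∎

## Choosing the next question

We now show that some score is large whenever a good short interview exists. Fix a competitor $T$, and write $\ell=\ell(T)$ and $a_T=a_{\pi_T}$. Let $\mathcal F$ be generated by its random choices and the exact values it sees. Let $V$ be the span of the $v_i$ it asks about, and $\Pi_V$ the projection onto $V$. By induction on the questions, given $\mathcal F$ the vector $\Pi_VZ$ is known and $Z-\Pi_VZ$ is standard Gaussian on $V^\perp$.

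### Good recommendations are close to the optimal one

**Proposition 3:** *Let $Y$ be a random vector, arbitrarily dependent on $Z$, with values in a fixed set of at most $K^2$ vectors of norm at most $2$. Then $\mathbb E\langle Y,Z\rangle\le2\sqrt\Lambda\,\mathbb E|Y|+\epsilon^2$.*

**Proof:** With $r=2\sqrt\Lambda$, we have $\langle Y,Z\rangle\le r|Y|+\sum_y(\langle y,Z\rangle-r|y|)_+$. Each summand has mean at most $2e^{-r^2/2}/\sqrt{2\pi}\le\epsilon^2/K^2$. ∎

If a nearly optimal strategy were far from the optimal one, a small perturbation of $Z$ would raise the expected maximum. This cannot happen when the perturbation preserves the law of $Z$.

**Proposition 4:** *For $0<\tau\le1/(8\sqrt\Lambda)$, the distance $D=\mathbb E|A-a_T|$ satisfies*
$$D\le 2\ell/\tau+4\tau\Phi+2\tau\epsilon^2.$$
*Moreover,*
$$\mathbb E[f(0)-X_{\pi_T}(0)]\le33\Lambda\ell+2\Phi+\epsilon.\tag{2}$$

**Proof:** Let $\rho=\sqrt{1-\tau^2}$ and $Z'=\rho Z+\tau W$, where $W$ is a fresh standard Gaussian vector. Then
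$$X_\pi(Z')=X_\pi(Z)-(1-\rho)\langle a_\pi,Z\rangle+\tau\langle a_\pi,W\rangle .$$
Bound $f(Z')$ from below using two strategies: $\pi_T$ and the one optimal at $Z$. The larger of their values is the average plus half the absolute difference. Averaged over $W$, the absolute difference is at least $\sqrt{2/\pi}\,\tau|A-a_T|$. Since $\mathbb Ef(Z')=\mathbb Ef(Z)$,
$$\sqrt{2/\pi}\,\tau D\le\ell+(1-\rho)\big(\Phi+\mathbb E\langle a_T,Z\rangle\big).$$
Proposition 3, applied to $a_T-A$, gives
$$\mathbb E\langle a_T,Z\rangle\le\Phi+2\sqrt\Lambda D+\epsilon^2.\tag{3}$$
The first claim follows from $1-\rho\le\tau^2$ and $\sqrt{2/\pi}-2\tau\sqrt\Lambda\ge\frac12$.

The left side of (2) equals $\ell-L+\mathbb E\langle a_T,Z\rangle$. Apply (3) and the first claim with $\tau=1/(8\sqrt\Lambda)$. ∎

### What an adaptive interview can learn

Define the smoothing operator $Pg(x)=\mathbb E\,g(\rho x+\tau W)$, with $\rho=\sqrt{1-\tau^2}$. For a *fixed* subspace $V$, let $I_V(h)=\sum_v\mathbb E|\partial_vh(Z)|^2$, where $v$ runs over an orthonormal basis of $V$. The next bound involves only the distribution of the competitor's subspace, and not its dependence on the answers. The proof adapts an argument of Schramm and Steif (2010).

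**Proposition 5:** *For every bounded vector-valued $g$,*
$$\mathbb E\big|\mathbb E[P^2g(Z)\mid\mathcal F]-\mathbb Eg\big|^2\le\tau^{-2}\,\mathbb E\,I_V(Pg).$$

**Proof:** It suffices to treat scalar $g$. Write $Pg=\sum_jh_j$, where $h_j$ is the Hermite component of degree $j$. For $j\ge1$, the leading part of $h_j(z)$ is $\langle\Theta,z^{\otimes j}\rangle/\sqrt{j!}$ for a symmetric tensor $\Theta$. We have
$$\mathbb Eh_j^2=|\Theta|^2,\qquad I_V(h_j)=\sum_{t=1}^j\langle\Theta,\Pi^{(t)}\Theta\rangle,$$
where $\Pi^{(t)}$ applies $\Pi_V$ to the $t$th tensor factor.

Given $\mathcal F$, the function $h_j$ is a polynomial of degree at most $j$ in a standard Gaussian vector on $V^\perp$. Its component of degree $j$ has tensor $(I-\Pi_V)^{\otimes j}\Theta$. Thus $\operatorname{Var}(h_j\mid\mathcal F)\ge|(I-\Pi_V)^{\otimes j}\Theta|^2$. By the law of total variance,
$$\mathbb E\big[\mathbb E[h_j\mid\mathcal F]^2\big]\le\mathbb E\big\langle\Theta,\big(I-(I-\Pi_V)^{\otimes j}\big)\Theta\big\rangle\le\mathbb E\,I_V(h_j).$$
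The last step is the union bound for the commuting projections $\Pi^{(t)}$.

Finally, $P^2g-\mathbb Eg=\sum_{j\ge1}\rho^jh_j$. Apply the triangle and Cauchy–Schwarz inequalities, with $\sum_{j\ge1}\rho^{2j}\le\tau^{-2}$ and $\sum_jI_V(h_j)=I_V(Pg)$. ∎

### Rescaling the optimal strategy

Proposition 4 controls distances, while Proposition 5 controls squared distances. When the loss comes from rare events, these are very different. We connect them by rescaling $A$. Suppose that $R=\mathbb E|A-\mathbb EA|$ is positive, and define
$$w(y)=\sqrt{R^2+|y|^2},\qquad \psi(y)=\frac{y}{\sqrt{w(y)}},\qquad g=\psi(A-\mathbb EA).$$

**Proposition 6:** *The following hold.*

*(a) $|\psi(y)-\psi(y')|^2\le8|y-y'|$, and $\mathbb E|g-\mathbb Eg|^2\ge R/32$.*

*(b) $\mathbb E|g-P^2g|^2\le24\tau\Phi$.*

*(c) For every $v$, $\ \mathbb E|\partial_vPg|^2\le\tau^{-1}\sqrt{2\ln K}\,\ln(3e/R)\;v^\top Hv$.*

**Proof:** (a) The Jacobian $\psi'=w^{-1/2}\big(I-yy^\top/(2w^2)\big)$ lies between $\frac12w^{-1/2}I$ and $w^{-1/2}I$. The integral of $|y|^{-1/2}$ along a segment of length $d$ is at most $2\int_0^{d/2}t^{-1/2}dt=\sqrt{8d}$. This gives the first claim.

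Since $w$ is convex, the lower bound on the Jacobian gives
$$|\psi(y)-\psi(y')|^2\ge\frac{|y-y'|^2}{4(w(y)+w(y'))}.$$
Take $y,y'$ to be independent copies of $A-\mathbb EA$. Then $\mathbb E|y-y'|\ge R$ and $\mathbb Ew(y)\le2R$. By Cauchy–Schwarz, the right side has mean at least $R/16$. The left side has mean $2\,\mathbb E|g-\mathbb Eg|^2$.

(b) We use the rotation argument of Maurey and Pisier (Pisier 1986). Let $Z_t=Z\cos t+W\sin t$. Its derivative $\dot Z_t$ is standard Gaussian and independent of $Z_t$. Hence
$$\mathbb E\Big|\tfrac{d}{dt}A_\beta(Z_t)\Big|=\mathbb E|M_\beta(Z_t)\dot Z_t|\le\mathbb E\|M_\beta\|_F\le\mathbb E\operatorname{tr}M_\beta .$$
Integrating and letting $\beta\to\infty$ gives $\mathbb E|A(Z)-A(Z_t)|\le t\Phi$. Take $t=\arccos\rho^2\le3\tau$. By Jensen's inequality, $\mathbb E|g-P^2g|^2\le\mathbb E|g(Z)-g(Z_t)|^2$, and (a) completes the bound.

(c) Let $B_\beta=A_\beta-\mathbb EA$ and $g_\beta=\psi(B_\beta)$. As $M_\beta\succeq0$,
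$$|\partial_vg_\beta|^2\le\frac{|M_\beta v|^2}{w(B_\beta)}\le\frac{\operatorname{tr}M_\beta}{w(B_\beta)}\;v^\top M_\beta v .$$
The first factor is bounded by a divergence. Indeed, the field $\chi(y)=(y/w)\ln(ew/R)$ has Jacobian
$$\frac{\ln(ew/R)}{w}\Big(I-\frac{yy^\top}{w^2}\Big)+\frac{yy^\top}{w^3}\ \succeq\ \frac Iw ,$$
so $\operatorname{tr}M_\beta/w(B_\beta)\le\operatorname{div}(\chi\circ B_\beta)$. Since $\partial_vPg_\beta=\rho P\partial_vg_\beta$, Cauchy–Schwarz gives $|\partial_vPg_\beta|^2\le F_\beta J_\beta$ pointwise, where
$$F_\beta(x)=P[\operatorname{div}(\chi\circ B_\beta)](x)=\tau^{-1}\mathbb E\big\langle W,\chi(B_\beta(\rho x+\tau W))\big\rangle,$$
$$J_\beta(x)=P[v^\top M_\beta v](x)=\tau^{-1}\mathbb E\big[\langle W,v\rangle\langle A_\beta(\rho x+\tau W),v\rangle\big].$$
Similarly, $\partial_vPg_\beta(x)=(\rho/\tau)\,\mathbb E[\langle W,v\rangle g_\beta(\rho x+\tau W)]$. These three expressions are uniformly bounded and converge pointwise as $\beta\to\infty$. In the limit $|\partial_vPg|^2\le FJ$, where $J\ge0$ and $\mathbb EJ(Z)=v^\top Hv$.

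The vector $\chi(A-\mathbb EA)$ takes at most $K$ values. Each has norm at most $\ln(3e/R)$, because $w<3$. The bound on a maximum of $K$ Gaussians gives $F\le\tau^{-1}\sqrt{2\ln K}\ln(3e/R)$ everywhere. ∎

### The existence of a good question

**Theorem 1:** *For every Gaussian belief with variances at most one, and every competitor $T$,*
$$\Phi\le C\Lambda\,\ell(T)+C\Lambda^{5/2}\lambda\;\mathbb E\operatorname{tr}(\Pi_VH)+\epsilon .$$
*If the belief satisfies (1), then with $\Gamma=C\kappa\Lambda^{5/2}\lambda$,*
$$\Phi\le C\Lambda\,\ell(T)+\Gamma\,k(T)\max_is_i+\epsilon.\tag{4}$$

**Proof:** We may assume $\Phi>\epsilon$, so that $\epsilon^2\le\Phi/2$. Proposition 3, applied to $A-\mathbb EA$, gives $\Phi\le4\sqrt\Lambda R$. In particular, $R>0$ and $\ln(3e/R)\le C\lambda$.

Set $\tau=2^{-16}/\sqrt\Lambda$ and decompose
$$g-\mathbb Eg=\big(g-\mathbb E[g\mid\mathcal F]\big)+\mathbb E[g-P^2g\mid\mathcal F]+\big(\mathbb E[P^2g\mid\mathcal F]-\mathbb Eg\big).$$
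Since $\psi(a_T-\mathbb EA)$ is $\mathcal F$-measurable, Proposition 6(a) bounds the mean square of the first term by $8D$. By Proposition 4, this is at most $16\ell/\tau+40\tau\Phi$. Proposition 6(b) bounds the second term, and Propositions 5 and 6(c) bound the third. With the lower bound in 6(a), we obtain
$$\frac R{96}\le\frac{16\ell}\tau+64\tau\Phi+C\tau^{-3}\sqrt\Lambda\,\lambda\;\mathbb E\operatorname{tr}(\Pi_VH).$$
The term $64\tau\Phi$ is at most $R/256$ and can be absorbed on the left. The first claim now follows from $\Phi\le4\sqrt\Lambda R$.

Let $S$ be the set of outcomes that $T$ asks about. By (1), the Gram matrix of $\{v_i\}_{i\in S}$ has no eigenvalue below $1/\kappa$. Thus $\Pi_V\preceq\kappa\sum_{i\in S}v_iv_i^\top$, and $\operatorname{tr}(\Pi_VH)\le\kappa|S|\max_is_i$. ∎

## The number of questions

Let $\Phi_t$ and $s(t)$ be the values of $\Phi$ and of the highest score after $t$ steps. By Proposition 2, $\Phi_t+\frac12\sum_{u<t}s(u)$ is a nonnegative martingale.

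Imagine running $T$ separately on the same user. Its loss and its expected number of outcomes, computed under our current belief, average to $\ell(T)$ and $k(T)$. We can therefore apply (4) at any point of our interview and take expectations. Write $\phi=C\Lambda\ell(T)+\epsilon$.

**Theorem 2:** *Let the prior be Gaussian, with variances at most one, and satisfy (1). For every $k\ge1$ and $t\ge C\kappa k\Lambda^{5/2}\lambda^2$, the algorithm's loss after $t$ steps is at most*
$$C\Lambda\cdot\mathrm{OPT}(k)+2\epsilon .$$
*These steps use fewer than $3t$ questions on average.*

**Proof:** Let $T$ ask about at most $k$ outcomes. By (4), $\mathbb Es(t)\ge(\mathbb E\Phi_t-\phi)/(\Gamma k)$. Hence
$$\mathbb E\Phi_{t+1}-\phi\le\Big(1-\frac1{2\Gamma k}\Big)(\mathbb E\Phi_t-\phi).$$
Since $\Phi_0\le\sqrt{2\Lambda}$, we have $\mathbb E\Phi_t\le\phi+\epsilon$ once $t\ge4\Gamma k\lambda$. The loss is at most $\mathbb E\Phi_t$, and Proposition 1 counts the questions. ∎

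Note that the rule does not depend on $k$ or $\epsilon$, so one run satisfies all of these bounds.

### Stopping criterion

Now let each question have price $c\in(0,\frac12]$, and set $\epsilon=c$. We stop as soon as every score is below $c$.

**Theorem 3:** *Under the assumptions of Theorem 2, for every competitor $T$ the cost of the algorithm is at most*
$$C\big(\Lambda\,\ell(T)+\kappa\Lambda^{5/2}\lambda^2\,c\,k(T)+c\big).$$

**Proof:** Let $t_j$ be the first time at which $s(t)<2^jc$, for $0\le j\le J=\lceil\log_2(1/c)\rceil$. Then $0=t_J\le\dots\le t_0$, and the martingale shows that $\mathbb Et_0\le2\Phi_0/c<\infty$. By (4),
$$\mathbb E\Phi_{t_j}\le\phi+2^jc\,\Gamma k(T).$$
Every step from $t_{j+1}$ until $t_j$ has score at least $2^jc$. Optional stopping gives
$$2^{j-1}c\;\mathbb E[t_j-t_{j+1}]\le\mathbb E\Phi_{t_{j+1}}.$$
Summing over $j$, we find $c\,\mathbb Et_0\le4\phi+4J\Gamma c\,k(T)$. The cost is at most $3c\,\mathbb Et_0+\mathbb E\Phi_{t_0}$, and $J\le C\lambda$. ∎

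If the initial loss $L$ is at most $c$, it is optimal to ask nothing. Otherwise every interview costs at least $c$. With this initial test, the algorithm is an $O(\kappa\Lambda^{5/2}\lambda^2)$-approximation to the optimal interview.

### Estimating the scores

One sample from the belief and one solver call give an unbiased estimate $\langle v_i,Z\rangle\langle v_i,A\rangle$ of every score, with second moment at most one. With $m/\xi^2$ fresh samples per step, the largest error $e_t$ at step $t$ has conditional mean at most $\xi$.

In Theorem 2, using the estimates adds $2\Gamma k\xi$ to $\phi$. In Theorem 3, keep $t_J=0$, define the other $t_j$ from the estimates, and let
$$\mathcal E=\mathbb E\sum_{t\le t_0}e_t\le\xi(1+\mathbb Et_0).$$
The martingale gives $c\,\mathbb Et_0\le2\Phi_0+\mathcal E$. Applying these two bounds first to truncations of $t_0$ shows that $\mathbb Et_0=O(\sqrt\Lambda/c)$ for $\xi\le c/2$. Since $T$ asks about at most $m$ outcomes, the proof goes through with $(\Gamma m+1)\mathcal E$ added to $\phi$.

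Thus $\mathrm{poly}(m,\kappa,\Lambda,1/\epsilon)$ solver calls per step suffice for both theorems, with an additional error $O(\epsilon)$.

## Mixtures of Gaussians

Now suppose that the user has a hidden type $\theta\in\{1,\dots,N\}$, and that $U$ is Gaussian given $\theta$. We assume that each component satisfies (1), that the means and the $b_\pi$ lie in $[0,1]$, and that the standard deviations lie in $[\sigma_{\min},1]$. Put $\delta=\epsilon^2/m$ and
$$q=\begin{cases}\kappa k&\text{if the covariances are all diagonal or all equal,}\\ \kappa^2k^3&\text{otherwise.}\end{cases}$$

Identifying the type may take far more than $k$ questions, and the best interview may instead recommend a compromise between types. We therefore ask questions only until no competitor could tell the remaining types apart.

Say that $Q'=\mathcal N(\mu',\Sigma')$ is *close* to $Q=\mathcal N(\mu,\Sigma)$ if $|\mu_i'-\mu_i|\le\eta\sigma_i$ and $|\Sigma'_{ij}-\Sigma_{ij}|\le\eta\sigma_i\sigma_j$ for all $i,j$. Here $\eta^{-2}=Cq\ln^3(1/\delta)$, with $C$ sufficiently large.

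**Proposition 7:** *Let $Q$ satisfy (1), and let $Q'$ be close to $Q$. For any competitor asking about at most $k$ outcomes, the likelihood ratio $Q'/Q$ of the values it sees is at least $1/e$, except with $Q$-probability $2\delta$.*

**Proof:** Let $x_t$ be the standardized residual, under $Q$, of the $t$th value given the earlier ones. Under $Q$ these are independent standard normals.

For a fixed sequence of outcomes, $x$ is obtained from the standardized utilities by a triangular matrix of norm at most $\sqrt\kappa$. Its law under $Q'$ is therefore $\mathcal N(d,I+\Delta)$, with $|d|^2\le\kappa k\eta^2$. If the covariances are diagonal or equal, $\Delta$ is diagonal with entries at most $\eta$ in absolute value. Otherwise, $\|\Delta\|_F\le\kappa k\eta\le\frac12$.

Let $\mathcal N(y_t,1+z_t)$ be the law under $Q'$ of $x_t$ given the earlier values, and let $\Delta_t$ be the part of column $t$ above the diagonal. The regression formulas give
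$$|y_t|\le|d_t|+2|\Delta_t|\,|x-d|,\qquad |z_t|\le|\Delta_{tt}|+2|\Delta_t|^2 .$$
Thus $\sum_t(y_t^2+z_t^2)$ is at most $C\kappa k\eta^2$ in the first case, and at most $C\kappa^2k^2\eta^2(1+|x|^2)$ in the second. These bounds hold for every sequence, including the one chosen adaptively.

Except with probability $\delta$, we have $|x|^2\le Ck\ln(1/\delta)$. The sum is then at most $\zeta^2$, where $\zeta=c_0/\ln(1/\delta)$ and $c_0$ is as small a constant as we wish.

The log likelihood ratio is
$$\sum_t\frac{z_t(x_t^2-1)/2+y_tx_t}{1+z_t}+O\Big(\sum_t(y_t^2+z_t^2)\Big).$$
Both $y_t$ and $z_t$ are known before $x_t$ is seen, so the first sum is a martingale. Stop it just before $\sum(y_t^2+z_t^2)$ would exceed $\zeta^2$. At the parameter $-1/(4\zeta)$, each increment has conditional moment generating function at most $\exp\big(C(y_t^2+z_t^2)/\zeta^2\big)$. The stopped martingale is therefore below $-\frac12$ with probability at most $e^{C-1/(8\zeta)}\le\delta$. ∎

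**Theorem 4:** *For a mixture as above, and given $k$ and $\epsilon$, there is an interview with loss at most $C(\Lambda\cdot\mathrm{OPT}(k)+\epsilon)$ whose expected number of questions is at most*
$$N\,q\cdot\mathrm{polylog}\big(KNm\kappa/(\epsilon\sigma_{\min})\big).$$
*Its expected running time is polynomial in this bound, $m$, and $1/\epsilon$.*

**Proof:** The range $\Omega=\max_\pi\mathrm{EU}_\pi(U)-\min_\pi\mathrm{EU}_\pi(U)$ has second moment $O(m)$. By Cauchy–Schwarz, an event of probability $O(\delta)$ contributes $O(\epsilon)$ to any loss.

*Exact values.* Let $\tilde U=U+\nu W$, where $\nu=\delta\sigma_{\min}/\sqrt\kappa$ and $W$ is an independent standard Gaussian vector. The construction in Proposition 1, with a doubling search followed by bisection, produces any coordinate of $\tilde U$ exactly with $O(\ln(1/\nu))$ expected questions.

The components of $\tilde U$ satisfy (1), and remain diagonal or equal if they were so. Every eigenvalue of an original covariance is at least $\nu^2/\delta^2$. By Pinsker's inequality, the laws of $U$ and $\tilde U$ are within $\delta$ in total variation, so their values of $\mathrm{OPT}(k)$ differ by $O(\epsilon)$. Judging a recommendation by $\tilde U$ in place of $U$ changes its loss by at most $2\nu\sqrt m=O(\epsilon)$. After rescaling by a constant, we may therefore assume that we can elicit exact values.

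We maintain each type's Gaussian belief $Q_\theta$ given the values elicited, and the corresponding quantity $\Phi_\theta$. Fix a competitor $T$ that asks about at most $k$ outcomes.

*First stage.* For each $\theta$ in turn, take $\lceil4\Gamma k\lambda\rceil$ steps, each eliciting the outcome of highest score under $Q_\theta$. Suppose that the true type is $\theta$. By the proof of Theorem 2, the expectation of $\Phi_\theta$ after its turn is at most $2\epsilon$ plus $C\Lambda$ times the loss of $T$ on that type. Later observations do not increase this expectation. Writing $\theta^*$ for the true type, at the end of the interview we have
$$\mathbb E\Phi_{\theta^*}\le C\Lambda\ell(T)+2\epsilon.\tag{5}$$
Estimating the scores adds $O(\epsilon)$, as before.

*Second stage.* Let $\mathcal L_\theta$ be the likelihood of the elicited values under type $\theta$. Call $\theta$ *live* if $\mathcal L_\theta\ge(\delta/N)\max_{\theta'}\mathcal L_{\theta'}$. While the belief of some live type is not close to that of another, elicit the one or two outcomes that witness this. Stop in any case after $CN\eta^{-2}\ln(N/\delta)$ rounds. Then recommend the strategy that is optimal for the posterior mean. The number of questions is as claimed.

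We show that the limit on rounds is reached with probability at most $\delta$. Recall that the affinity of two densities is the integral of their geometric mean, and that $\sqrt{1-\text{affinity}}$ is a metric. In each round, one of $U_i$, $U_i/\sigma_i+U_j/\sigma_j$, and $U_i/\sigma_i-U_j/\sigma_j$ has a standardized mean or relative variance that differs by at least $\eta/2$ between the two types. The affinity of $\mathcal N(0,1)$ and $\mathcal N(a,b^2)$ is
$$\sqrt{2b/(1+b^2)}\;e^{-a^2/(4+4b^2)}.$$
Hence the two types' laws for this round's observation have affinity at most $1-c_1\eta^2$, for an absolute $c_1>0$. By the triangle inequality, one of them has affinity at most $1-c_1\eta^2/4$ with the law under $\theta^*$. Charge the round to that type.

Given $\theta^*$, the ratio $\sqrt{\mathcal L_\theta/\mathcal L_{\theta^*}}$ divided by the product of the affinities so far is a nonnegative martingale of mean one. By the maximal inequality, with probability at least $1-\delta$ all $N$ of these martingales stay below $N/\delta$. On this event, whenever $\theta$ is live its product of affinities is at least $(\delta/N)^{3/2}$. Each type is therefore charged $O(\eta^{-2}\ln(N/\delta))$ times, and the limit is not reached. The same inequality, applied to $\mathcal L_\theta/\mathcal L_{\theta^*}$, shows that $\theta^*$ is live at the end with probability at least $1-\delta$.

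*The recommendation.* Fix a final history in which all live beliefs are close to one another. Let $w_\theta$ be the posterior probability of $\theta$. Let $\mathbb E_\theta$ denote expectation under $Q_\theta$, and let $\ell_\theta$ be the loss of $T$ under $Q_\theta$. Put
$$r_\theta(\pi)=\max_{\pi'}\mathbb E_\theta\mathrm{EU}_{\pi'}-\mathbb E_\theta\mathrm{EU}_\pi\ \in\ [0,\mathbb E_\theta\Omega].$$
By Proposition 2, our posterior loss is at most $\sum_\theta w_\theta\Phi_\theta+\min_\pi\sum_\theta w_\theta r_\theta(\pi)$.

Fix a live type $\theta_0$, and bound the minimum by the average over the recommendations that $T$ makes under $Q_{\theta_0}$. For live $\theta$, Proposition 7 and (2) give
$$\mathbb E_{\theta_0}r_\theta(\pi_T)\le e\,\mathbb E_\theta r_\theta(\pi_T)+2\delta\,\mathbb E_\theta\Omega\le C(\Lambda\ell_\theta+\Phi_\theta+\epsilon)+2\delta\,\mathbb E_\theta\Omega .$$
For the other types, use the bound $\mathbb E_\theta\Omega$.

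Now average over histories. The terms $\ell_\theta$ average to at most $\ell(T)$, and (5) bounds the terms $\Phi_\theta$. The terms involving $\Omega$ and the histories that reach the limit contribute $O(\epsilon)$. ∎

### Bounded utilities

Chajewska et al. cut their priors off at the unit cube. Suppose that the uncut prior gives the cube probability at least $\frac12$, and let $\omega=\mathbb E\big[\Omega\,\mathbf 1\{U\notin[0,1]^m\}\big]$. Run our algorithms with the uncut prior, skipping questions whose split points lie outside $[0,1]$, since their answers are known.

Conditioning on the cube at most doubles our loss and our expected number of questions. In the other direction, the uncut value of $\mathrm{OPT}(k)$ exceeds the cut value by at most $\omega$. Theorems 2 and 4 therefore hold for the cut prior, with larger constants and an additional loss $O(\Lambda\omega)$.

## Lower bounds

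We first show that the myopic rule has no guarantee like Theorem 2. For convenience, the examples in this section use units in which a known outcome has utility $0$ and all prior variances are $1$.

**Proposition 8:** *For all large $r$, there is a problem with one decision and independent Gaussian utilities on which the myopic rule has loss at least $0.08/\sqrt r$ throughout its first $e^{r/4}$ questions, while our algorithm has loss $O(1/r)$ after an expected $O(r^{7/2}\ln^2r)$ questions.*

**Proof:** There are $n=\lceil e^{r/4}\rceil$ *long shots* with mean $-\sqrt r$, and $r$ further outcomes with mean $-1/\sqrt r$. The user may take the known outcome, any one long shot, or the uniform lottery over the further outcomes.

Except with probability $ne^{-r/2}$, all long shots are negative. Assume that they are. The best question about a fresh long shot has split point $0$ and myopic value $\mathbb E(G-\sqrt r)_+$. Once it is answered, further questions about that long shot are worthless. Even perfect information about one lottery outcome is worth only $\mathbb E(G-\sqrt r)_+/r$.

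The myopic rule thus spends $n$ questions on long shots while recommending the known outcome. Ignoring the lottery loses $\mathbb E(G-1)_+/\sqrt r>0.083/\sqrt r$.

Asking only about the lottery shows that $\mathrm{OPT}(r)\le ne^{-r/2}$. Apply Theorem 2 with $k=r$, $\epsilon=1/r$, and $\Lambda=O(r)$. ∎

Next, $K$ cannot be replaced by the size of the decision tree. We use the following result of Dinur and Safra (2004). There is a constant $d$ such that, for every $\gamma\in(0,1)$, it is NP-hard to approximate within $2^{\ln^{1-\gamma}s}$ the least number of true variables needed to satisfy a monotone formula of size $s$ and depth $d$.

**Proposition 9:** *Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method has cost within a factor $2^{\ln^{1-\gamma}n}$ of the optimum on all $n$-node decision trees, even with independent Gaussian utilities and price $c\ge1/\mathrm{poly}(n)$.*

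**Proof:** Take a formula whose optimum is $k^*$. Set $M=s^{2d+6}$, $h=\sqrt{s/M}$, and $c=h/M$. Turn each OR into a decision node and each AND into a uniform chance node. Replace each occurrence of a variable $x$ by a uniform chance node over $M$ decisions. The $j$th decision is between utility $0$ and an outcome with utility $U_{xj}\sim\mathcal N(0,1)$, shared by all occurrences of $x$. The tree has size $n=\mathrm{poly}(s)$.

Let $\alpha=1/\sqrt{2\pi}$. Let $\Delta$ be the largest deviation, over all $x$, of $\frac1M\sum_j(U_{xj})_+$ from $\alpha$ or of $\frac1M\sum_jU_{xj}^2$ from $1$. Then $\mathbb E\Delta=O(h)$, and the value of the tree under full information is within $\Delta$ of $\alpha$. Asking for the signs of all outcomes belonging to an optimal assignment earns at least $\alpha-\Delta$. The optimal cost is therefore $O(k^*h)$.

Consider an interview with approximation ratio $r$. Let $X$ be the set of variables for which it asks about at least $M/100$ outcomes, so that $\mathbb E|X|=O(rk^*)$.

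Condition on the exact utilities of the outcomes asked about. Every variable's subtree is worth at most $\alpha+\Delta$. If $x\notin X$, Cauchy–Schwarz bounds its worth by $(1+\Delta)/10\le\alpha+\Delta-\frac14$. By induction, a subformula of depth $j$ that $X$ fails to satisfy is worth at most $\alpha+\Delta-s^{-j}/4$. The loss is thus at least
$$\tfrac14s^{-d}\Pr[X\text{ fails}]-O(h).$$
It is also $O(rsh)$. For $r=2^{\ln^{1-\gamma}n}=s^{o(1)}$, this forces $\Pr[X\text{ fails}]=o(1)$.

Interviewing a simulated user therefore finds, with constant probability, a satisfying assignment of size $O(rk^*)$. For large $s$, this is at most $2^{\ln^{1-\gamma/2}s}k^*$. ∎

## Related work

Our model is that of Chajewska, Koller, and Parr (2000). Boutilier (2002) formulated its priced version as a POMDP. Myopic selection has remained common (Braziunas & Boutilier 2005; Vendrov *et al.* 2020), although its failures are well known (Tolpin & Shimony 2012). Krause and Guestrin (2009) proved hardness results in graphical models and showed that value of information is not submodular.

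Javdani *et al.* (2014) and Chen *et al.* (2015) obtained guarantees for general decisions through submodular surrogates over an explicit list of hypotheses. Their ratios contain the factor $\ln(1/p_{\min})$, where $p_{\min}$ is the smallest prior probability. For a discretized product prior, this is at least linear in $m$. Constant ratios are known for related objectives in special problems, such as selecting one alternative (Guha & Munagala 2008; Al-Thani & Nagarajan 2025) or evaluating a linear threshold (Deshpande, Hellerstein, & Kletenik 2014). Mussmann (2026) analyzes myopic selection for Bayesian regression, where adaptivity plays no role. Higbee (2026) designs experiments using a quadratic approximation to regret, an idea related to our use of the averaged Hessian $H$.

The closest work is that of Blanc, Lange, and Tan (2021), who evaluate a Boolean function on uniform inputs by querying its most influential variable. We follow their outline, in which a potential falls by the chosen score and a decision tree inequality (O'Donnell *et al.* 2005) supplies a large score. Their ratio is the total influence divided by $\epsilon^2$, and total influence can be of order $\sqrt m$ even for a single threshold. Their competitor must also approximate a prescribed function, whereas ours may recommend any good strategy. Theorem 1 overcomes both limitations in our setting.

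Several tools are borrowed. Proposition 5 is a Gaussian form of the argument of Schramm and Steif (2010), which Gross (2022) used in a similar way for polynomials of bounded degree. Perturbation arguments like that of Proposition 4 are familiar from the study of Gaussian maxima (Chatterjee 2014). Proposition 6 is in the spirit of Nazarov's (2003) work on Gaussian surface area, and our scores are analogous to the convex influences of De, Nadimpalli, and Servedio (2022). The eigenvalue step leading to (4) follows Das and Kempe (2011).

## Conclusion and extensions

We have shown that, for well-conditioned Gaussian priors, a greedy rule competes with every adaptive interview in every finite decision problem, up to factors polylogarithmic in the number of strategies and the inverse accuracy. The loss guarantee extends to mixtures, with a number of questions that is nearly linear in the number of types and depends only polylogarithmically on the number of outcomes.

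Our constants are large, and we have not tested the rule on users. We do not know whether the factor $\Lambda$ in the loss, or the power $k^3$ for general mixtures, is necessary. Our efficient algorithms also require (1), which fails when the utilities are exact linear functions of fewer parameters. The first inequality of Theorem 1 does not need this condition. What remains in that case is the non-adaptive problem of choosing $k$ outcomes to make $\operatorname{tr}(\Pi_VH)$ large. Finally, it would be useful to allow for users who sometimes answer incorrectly.
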